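\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{crl}{Corollary}
\newtheorem{asm}{Assumption}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ddt}{\tfrac{\mathrm{d}}{\mathrm{d}t}}

\title{Wide Value Networks Through a Conservation Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ensembles of value networks measure uncertainty by how much their predictions depend on the random initialization. \citet{zanger2025} describe this dependence at infinite width: after temporal difference (TD) learning, predictions are Gaussian with an explicit mean and covariance. Their proof solves the dynamics of a linearized network and then calls on two theorems from neural tangent kernel (NTK) theory to return to the true one. We give a proof that needs neither the linearized network nor these theorems. The test predictions, minus a fixed linear function of the TD errors, are almost conserved during training. As the TD errors vanish in the end, the final predictions can be read off at initialization. The one estimate needed about the network follows from a fourth moment over its output weights. The proof applies at any depth, includes ReLU activations, and lets width and time grow in either order or together.
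\end{abstract}

\section{Introduction}

A reinforcement learning agent with limited data needs to know which of its value estimates it can trust. A common test is to train several value networks from independent initializations and compare their predictions. To understand what this test measures, one needs the distribution of a trained network. Theorem~1 of \citet{zanger2025} gives this distribution for wide networks trained by semi-gradient TD learning. It is the basis of their method, universal value-function uncertainties (UVU).

The existing proof, however, takes a long route. It linearizes the network, solves for the TD errors with a matrix exponential, integrates again to obtain the predictions, and extracts the covariance from a product of block matrices. The return to the true network rests on the kernel constancy theorem of \citet{jacot2018} and the linearization theorem of \citet{lee2019}. These carry most of the difficulty, and both need adapting. The first concerns bounded time intervals, and its hypothesis is checked only along the linearized trajectory. The second concerns least-squares regression.

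In this work, we avoid computing any trajectory. We write down one function of the parameters that equals the test predictions whenever the TD errors vanish, and show that training barely changes it. At initialization this function is affine in the network outputs, which gives both the Gaussian limit and its moments.

Our contribution is the resulting proof. It consists of a gradient estimate, an exit-time argument and a short covariance computation, all in Appendix~\ref{app:main}, and it quotes no result about trained or perturbed networks. The other appendices reprove the standard limits at initialization, extend the argument to nonsmooth activations, and show that neither of our two assumptions can be omitted.

\section{Preliminaries}

We fix transitions from inputs $\X=(x_i)_{i=1}^{N}$ to inputs $\X'=(x_i')_{i=1}^{N}$, rewards $r\in\mathbb{R}^N$, a discount $\gamma\in[0,1)$ and a finite test set $\X_T$. Inputs lie in $\mathbb{R}^d$ and may encode a state, an action and a policy. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix.

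\subsection{Wide Networks and Their Kernels}

We consider a network with $L$ hidden layers of width $n$ in the NTK parametrization, with scales $\sigma_w>0$ and $\sigma_b\ge0$. Appending the biases $b^l$ to the weights $w^l$ as a last column, $W^l=(w^l\ \,b^l)$, the forward pass is
\begin{equation}
a^0=\Bigl(\tfrac{\sigma_w}{\sqrt d}\,x,\ \sigma_b\Bigr),\qquad z^l=W^la^{l-1},\qquad a^l=\Bigl(\tfrac{\sigma_w}{\sqrt n}\,\phi(z^l),\ \sigma_b\Bigr),\qquad f(x,\theta)=z^{L+1}\in\mathbb{R}.
\end{equation}
The vector $\theta$ lists the entries of $W^1,\dots,W^{L+1}$ and is initialized as $\theta_0\sim\mathcal N(0,I)$.

\begin{asm}\label{asm:act}
The activation $\phi$ is Lipschitz. Backpropagation uses a bounded Borel function $\dot\phi$ that equals the derivative of $\phi$ wherever it exists and is continuous almost everywhere.
\end{asm}

We call $\phi$ \emph{smooth} if $\dot\phi$ is itself Lipschitz. The two theorems invoked by \citet{zanger2025} are stated for activations of this kind. Assumption~\ref{asm:act} also admits ReLU.

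The empirical tangent kernel is $\hat\Theta_{xy}(\theta)=\nabla f(x,\theta)^\top\nabla f(y,\theta)$, with gradients taken in $\theta$. The neural network Gaussian process (NNGP) kernel $\kappa$ and the NTK $\Theta$ are defined by the following limits for untrained networks.

\begin{prp}[\citealp{lee2018,matthews2018,jacot2018,yang2020}]\label{prp:init}
There are deterministic kernels $\kappa$ and $\Theta$ such that, on every finite set of inputs and as $n\to\infty$, $f(\cdot,\theta_0)\to\mathcal N(0,\kappa)$ in distribution and $\hat\Theta(\theta_0)\to\Theta$ in probability.
\end{prp}

For completeness, Appendix~\ref{app:init} contains a proof.

\subsection{Temporal Difference Learning}

Training follows the gradient flow of the loss $\frac12\|\gamma[f(\X',\theta)]_{\mathrm{sg}}+r-f(\X,\theta)\|^2$, where no gradient passes through $[\cdot]_{\mathrm{sg}}$. After absorbing the learning rate into time, this flow is
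\begin{equation}\label{eq:flow}
\ddt\theta_t=-\nabla f(\X,\theta_t)\,\delta(\theta_t),\qquad \delta(\theta)=f(\X,\theta)-\gamma f(\X',\theta)-r,
\end{equation}
where $\nabla f(\X,\theta)$ has columns $\nabla f(x_i,\theta)$. For a list of inputs $\tilde\X$, we adopt the notation
\[
\Delta_{\tilde\X}=\Theta_{\X\tilde\X}-\gamma\Theta_{\X'\tilde\X},\qquad \Lambda_{\tilde\X}=\kappa_{\X\tilde\X}-\gamma\kappa_{\X'\tilde\X}
\]
of \citet{zanger2025}, and we put $\hat\Delta=\hat\Theta_{\X\X}-\gamma\hat\Theta_{\X'\X}$.

\begin{asm}\label{asm:stab}
Every eigenvalue of $\Delta_\X$ has positive real part.
\end{asm}

\citet[Appendices A.1 and A.3]{zanger2025} require $\Delta_\X$ to be positive definite, which implies Assumption~\ref{asm:stab}.

\section{A Conservation Law for Temporal Difference Learning}

Under the flow \eqref{eq:flow}, the same vector $\delta$ drives both the predictions and the TD errors. By the chain rule,
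\begin{equation}\label{eq:chain}
\ddt f(\X_T,\theta_t)=-\hat\Theta_{\X_T\X}\,\delta,\qquad \ddt\delta=-\hat\Delta\,\delta,
\end{equation}
with all terms evaluated at $\theta_t$. We combine the two so that their velocities cancel when $\hat\Theta=\Theta$. Define
\begin{equation}
H(\theta)=f(\X_T,\theta)-B\,\delta(\theta),\qquad B=\Theta_{\X_T\X}\Delta_\X^{-1}.
\end{equation}
Since $B\Delta_\X=\Theta_{\X_T\X}$, we have at every width the exact identity
\begin{equation}\label{eq:law}
\ddt H(\theta_t)=-\bigl[(\hat\Theta_{\X_T\X}-\Theta_{\X_T\X})-B(\hat\Delta-\Delta_\X)\bigr]\,\delta .
\end{equation}
Thus $H$ is nearly constant provided that $\hat\Theta$ stays near $\Theta$ and $\delta$ is integrable in time. Once $\delta=0$, the value of $H$ is the vector of test predictions.

\subsection{An Example with One Transition}

Consider a single transition $x\to x'$ and a linear model with $\Theta_{xx}=1$ and $\Theta_{x'x}=\rho$, where $\gamma\rho<1$. Whenever training lowers $f(x)$ by one unit, it lowers $f(x')$ by $\rho$ and hence the TD error by $1-\gamma\rho$. It follows that $H=f(x)-\delta/(1-\gamma\rho)$ never changes. The final prediction is therefore $f(x,\theta_0)-\delta(\theta_0)/(1-\gamma\rho)$, whatever the speed at which the error was removed. For general data, the matrix $B$ takes the place of the factor $1/(1-\gamma\rho)$.

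\section{Which Distribution Do Wide Value Networks Reach?}

To apply Eq.~\eqref{eq:law} to a neural network, we need its gradients to be stable near initialization. This is a property of the architecture and does not involve the loss.

\begin{lem}\label{lem:grad}
Under Assumption~\ref{asm:act}, for every input $x$ and every fixed $R>0$,
\[
\sup_{\|\theta-\theta_0\|\le R}\|\nabla f(x,\theta)-\nabla f(x,\theta_0)\|\to0\quad\text{in probability as }n\to\infty .
\]
\end{lem}

We prove this in Appendix~\ref{app:grad}. Inside such a ball the TD errors decay exponentially, so the parameters travel a bounded distance. If the ball is large enough they never leave it, and the conservation law applies for all time.

\begin{prp}\label{prp:cons}
Under Assumptions~\ref{asm:act} and~\ref{asm:stab}, with probability tending to one as $n\to\infty$, the flow \eqref{eq:flow} exists for all time and converges to a point $\theta_\infty$ with $\delta(\theta_\infty)=0$. For any times $t_n\in[0,\infty]$ with $t_n\to\infty$,
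\[
f(\X_T,\theta_{t_n})-H(\theta_0)\to0\quad\text{in probability}.
\]
\end{prp}

The proof is in Appendix~\ref{app:cons}. On the exceptional event, predictions may be assigned any value. Because $H(\theta_0)$ is a fixed affine function of the initial outputs, the main theorem follows.

\begin{thm}[\citealp{zanger2025}, Theorem 1]\label{thm:main}
Under Assumptions~\ref{asm:act} and~\ref{asm:stab}, as $n\to\infty$, the trained predictions $f(\X_T,\theta_\infty)$ converge in distribution to the Gaussian with mean and covariance
\begin{align*}
\mu&=\Theta_{\X_T\X}\Delta_\X^{-1}r,\\
\Sigma&=\kappa_{\X_T\X_T}-\bigl(\Theta_{\X_T\X}\Delta_\X^{-1}\Lambda_{\X_T}+h.c.\bigr)+\Theta_{\X_T\X}\Delta_\X^{-1}(\Lambda_\X-\gamma\Lambda_{\X'})\Delta_\X^{-\top}\Theta_{\X\X_T},
\end{align*}
where $h.c.$ is the transpose of the term before it. The same limit holds for $f(\X_T,\theta_t)$ when $n$ and $t$ tend to infinity together or in either order.
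\end{thm}

Appendix~\ref{app:gauss} gives the proof. The equivalence between UVU errors and ensemble variances comes from the same computation.

\begin{crl}[\citealp{zanger2025}, Corollary 1]\label{crl:uvu}
In the setting of Theorem~\ref{thm:main}, let $u$ and $g$ be independently initialized copies of the network. Keep $g$ fixed and train $u$ with rewards $r=g(\X)-\gamma g(\X')$. Then the final error $u(\X_T)-g(\X_T)$ converges in distribution to $\mathcal N(0,2\Sigma)$. Under this limit law, half the expected squared error at a test point $x$ equals the ensemble variance $\Sigma_{xx}$.
\end{crl}

\section{Related Work}

Several works derive closed forms for value learning with a fixed kernel. \citet{xiao2022} identify the fixed points of overparameterized linear TD learning, and \citet{lyle2022} solve a kernel TD flow. \citet{ghasemipour2022} compute means and variances of infinitely wide ensembles under iterated regression. The role of the tangent kernel in TD stability is studied by \citet{achiam2019} and \citet{yue2023}. Theorem~\ref{thm:main} is due to \citet{zanger2025} and extends the regression formula of \citet{lee2019}. More recently, \citet{zanger2026} treat random network distillation using the known constancy of the NTK, and \citet{starnaud2026} adapt the argument of \citet{jacot2018} to changing batches with frozen targets. For a linear model, the conservation of $H$ restates the familiar fact that updates lie in the span of the training features. Our simplification comes from applying it directly to the nonlinear network, where it replaces the comparison of two trajectories.

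The supporting estimates use ideas from the literature on lazy training. Trapping the parameters in a ball by exponential decay of the errors is the argument of \citet{du2019} and \citet{chizat2019}, which \citet{agazzi2021} carried over to on-policy TD learning with an adapted norm. \citet{liu2020} explain kernel constancy through the small coordinates of backpropagated vectors, which they use to bound the Hessian. Controlling such vectors by the randomness of the output layer is an idea of \citet{allenzhu2019}. Lemma~\ref{lem:grad} is a qualitative version of their stability estimates, and its proof combines these two ideas without forming a Hessian. In Appendix~\ref{app:init} we use layerwise conditioning as in \citet{hanin2021}, the kernel recursion of \citet{jacot2018}, and concentration of a quadratic form in the last layer as in \citet{mohamadi2022}.

\section{Limitations and Discussion}

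We have derived the distribution of wide TD-trained networks from one almost conserved quantity. The argument stays with the finite network until the last step, so it also justifies the exchange of the width and time limits.

Like the original theorem, our result concerns gradient flow on fixed data for a fixed policy, in a regime without feature learning. It is a statement about convergence in distribution, and $\mu$ and $\Sigma$ are the moments of the limit law. We make no claim about moments at finite width, where rare initializations may diverge. Equation~\eqref{eq:law} holds at every width, and it may be a useful starting point for measuring how feature learning moves an ensemble away from the Gaussian limit.

\appendix

\section{Theoretical Results}

We write $Y=O(c_n)$ if $\|Y\|/c_n$ is bounded in probability, and $Y=o(1)$ if $\|Y\|\to0$ in probability. By Markov's inequality, a nonnegative variable inherits either bound from its conditional expectation. Our one fact about random matrices is that an $m\times k$ standard Gaussian matrix has expected norm at most $\sqrt m+\sqrt k$ \citep[Theorem 5.32]{vershynin2010}. We take $\phi$ to be smooth until Appendix~\ref{app:kinks}.

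\subsection{Distribution of Trained Networks}\label{app:main}

\subsubsection{Gradients Near Initialization}\label{app:grad}

\begin{proof}[Proof of Lemma~\ref{lem:grad}]
All bounds refer to suprema over the ball $\|\theta-\theta_0\|\le R$, and a subscript $0$ denotes evaluation at $\theta_0$. We have $\|W^l-W_0^l\|\le R$, so $W^l=O(\sqrt n)$.

\emph{Forward pass.} We claim that $a^l=O(1)$ and $a^l-a^l_0=O(n^{-1/2})$. This is clear for $l=0$. If it holds for $l-1$, then $z^l=O(\sqrt n)$ and
\[
z^l-z_0^l=(W^l-W_0^l)\,a^{l-1}+W_0^l\,(a^{l-1}-a_0^{l-1})=O(1).
\]
The claim for $l$ follows because $\phi$ is Lipschitz.

\emph{Backward pass.} For $1\le l\le L$, put $D^l=\operatorname{diag}\dot\phi(z^l)$ and $A^l=\sigma_wn^{-1/2}(w^{l+1})^\top$. Backpropagation reads
\[
\nabla_{W^l}f=\beta^l(a^{l-1})^\top,\qquad \beta^{L+1}=1,\qquad \beta^l=D^lA^l\beta^{l+1}.
\]
All these factors are $O(1)$, and the Frobenius norm of an outer product is the product of the two norms. It therefore suffices to show $\beta^l-\beta_0^l=o(1)$. With $v=A_0^l\beta_0^{l+1}$,
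\[
\beta^l-\beta_0^l=D^lA^l(\beta^{l+1}-\beta_0^{l+1})+D^l(A^l-A_0^l)\beta_0^{l+1}+(D^l-D_0^l)\,v .
\]
The first term is $o(1)$ by downward induction on $l$, and the second is $O(n^{-1/2})$.

For the third, write $v=n^{-1/2}M\xi$, where $\xi=(w_0^{L+1})^\top$ holds the output weights and $M=\sigma_wA_0^lD_0^{l+1}\cdots A_0^{L-1}D_0^L$, with $M=\sigma_wI$ if $l=L$. The matrix $M$ is $O(1)$ and depends only on the hidden layers. Given these layers, each $v_i$ is thus a centered Gaussian of variance at most $\|M\|^2/n$. Hence $\sum_iv_i^4$ has conditional mean at most $3\|M\|^4/n$, which gives $\|v\|_\infty=O(n^{-1/4})$. Therefore
\begin{equation}\label{eq:third}
\|(D^l-D_0^l)\,v\|\le\operatorname{Lip}(\dot\phi)\,\|z^l-z_0^l\|\,\|v\|_\infty=o(1),
\end{equation}
and the induction is complete.
\end{proof}

\subsubsection{Conservation Along the Flow}\label{app:cons}

\begin{proof}[Proof of Proposition~\ref{prp:cons}]
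Choose an inner product on $\mathbb{R}^N$, with norm $|\cdot|$, and a number $\lambda>0$ such that $\langle\zeta,\Delta_\X\zeta\rangle\ge2\lambda|\zeta|^2$ for all $\zeta$. If $\Delta_\X$ is positive definite, the Euclidean product will do. In general, Assumption~\ref{asm:stab} and Lyapunov's theorem give a symmetric positive definite $P$ with $P\Delta_\X+\Delta_\X^\top P=I$, and we take $\langle\zeta,\zeta'\rangle=\zeta^\top P\zeta'$.

Fix $R>0$. Let $\varepsilon$ be the supremum of $|\hat\Theta_{xy}(\theta)-\Theta_{xy}|$ over $\|\theta-\theta_0\|\le R$ and $x,y\in\X\cup\X'\cup\X_T$. By Proposition~\ref{prp:init} and Lemma~\ref{lem:grad}, $\varepsilon=o(1)$. There are constants $c,C>0$, independent of $n$ and $R$, such that if $\varepsilon\le c$ and $\theta_t$ lies in the ball, then
\begin{equation}\label{eq:three}
\ddt|\delta|^2\le-2\lambda|\delta|^2,\qquad \|\ddt\theta_t\|\le C|\delta|,\qquad \|\ddt H(\theta_t)\|\le C\varepsilon|\delta| .
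\end{equation}
These follow, in order, from $\ddt|\delta|^2=-2\langle\delta,\hat\Delta\delta\rangle$, from $\|\ddt\theta_t\|^2=\delta^\top\hat\Theta_{\X\X}\delta$, and from Eq.~\eqref{eq:law}.

Consider the event $\mathcal E=\{\varepsilon\le c,\ C|\delta(\theta_0)|<\lambda R\}$. Until the flow leaves the ball, the first inequality gives $|\delta(\theta_t)|\le e^{-\lambda t}|\delta(\theta_0)|$. By the second, the path has length at most $C|\delta(\theta_0)|/\lambda<R$. So the flow never reaches the boundary, exists for all time, and converges to a zero of $\delta$. By the third inequality, $H$ changes by at most $\varepsilon R$. Since $f(\X_T,\theta)=H(\theta)+B\delta(\theta)$, there is a constant $C'$ such that, on $\mathcal E$,
\[
\|f(\X_T,\theta_t)-H(\theta_0)\|\le R\,(\varepsilon+C'e^{-\lambda t})\qquad\text{for all }t\in[0,\infty].
\]
At $t=t_n$ the right side is $o(1)$. Finally, $\delta(\theta_0)=O(1)$ by Proposition~\ref{prp:init}, so $\liminf_n\mathbb P(\mathcal E)\to1$ as $R\to\infty$.
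\end{proof}

\subsubsection{Mean and Covariance}\label{app:gauss}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $U=f(\X_T,\theta_0)$ and $V=f(\X,\theta_0)-\gamma f(\X',\theta_0)$, so that $H(\theta_0)=Br+U-BV$. By Proposition~\ref{prp:init}, $(U,V)$ has a centered Gaussian limit, in which
\[
\operatorname{Cov}(U)=\kappa_{\X_T\X_T},\qquad \operatorname{Cov}(V,U)=\Lambda_{\X_T},\qquad \operatorname{Cov}(V)=\Lambda_\X-\gamma\Lambda_{\X'} .
\]
Thus $H(\theta_0)$ has a Gaussian limit with mean $Br=\mu$ and covariance
\[
\kappa_{\X_T\X_T}-B\Lambda_{\X_T}-(B\Lambda_{\X_T})^\top+B(\Lambda_\X-\gamma\Lambda_{\X'})B^\top=\Sigma .
\]
By Proposition~\ref{prp:cons} and Slutsky's lemma, $f(\X_T,\theta_{t_n})$ has the same limit. This covers joint limits and, with $t_n=\infty$, the converged network.
\end{proof}

\paragraph{Remark on taking the width limit first.}
Fix $t$. On $\mathcal E$, Eq.~\eqref{eq:chain} bounds the derivative of $e^{s\Delta_\X}\delta(\theta_s)$ on $[0,t]$ by $\varepsilon$ times a constant independent of $n$. Hence $f(\X_T,\theta_t)=H(\theta_0)+Be^{-t\Delta_\X}(V-r)+o(1)$. This has a Gaussian limit as $n\to\infty$, which tends to $\mathcal N(\mu,\Sigma)$ as $t\to\infty$ because $e^{-t\Delta_\X}\to0$. This settles the remaining order of limits.

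\begin{proof}[Proof of Corollary~\ref{crl:uvu}]
The proof of Proposition~\ref{prp:cons} uses the rewards only through $\delta(\theta_0)=O(1)$, so it applies to random rewards $r=O(1)$. Define $(U_u,V_u)$ and $(U_g,V_g)$ as above for the two networks. As $r=V_g$, the final error is $(U_u-BV_u)-(U_g-BV_g)+o(1)$. The two brackets are independent, and each converges in distribution to $\mathcal N(0,\Sigma)$.
\end{proof}

\subsection{Kernels at Initialization}\label{app:init}

We now reprove the known limits that define $\kappa$ and $\Theta$. Set $\kappa^1_{xy}=\Theta^1_{xy}=\sigma_w^2x^\top y/d+\sigma_b^2$ and, with $Z\sim\mathcal N(0,\kappa^l)$,
\[
\kappa^{l+1}_{xy}=\sigma_b^2+\sigma_w^2\,\E[\phi(Z_x)\phi(Z_y)],\qquad \Theta^{l+1}_{xy}=\kappa^{l+1}_{xy}+\sigma_w^2\,\Theta^l_{xy}\,\E[\dot\phi(Z_x)\dot\phi(Z_y)] .
\]
The limits will be $\kappa=\kappa^{L+1}$ and $\Theta=\Theta^{L+1}$. Everything in this subsection is evaluated at $\theta_0$.

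\begin{proof}[Proof of Proposition~\ref{prp:init}]
\emph{Outputs.} Let $\hat\kappa^l_{xy}=a^{l-1}(x)^\top a^{l-1}(y)$. Given the layers below $l$, the vectors $(z_i^l(x))_x$ are independent over $i$ with law $\mathcal N(0,\hat\kappa^l)$. Suppose that $\hat\kappa^l=\kappa^l+o(1)$, as is true for $l=1$. For $h\in\{\phi,\dot\phi\}$, the first two conditional moments of $h(z_i^l(x))h(z_i^l(y))$ are continuous in $\hat\kappa^l$. To see this, represent the Gaussian vector as $(\hat\kappa^l)^{1/2}$ times a standard one and use dominated convergence. Chebyshev's inequality then gives
\begin{equation}\label{eq:lln}
\frac1n\sum_{i=1}^nh(z_i^l(x))\,h(z_i^l(y))=\E[h(Z_x)h(Z_y)]+o(1).
\end{equation}
Taking $h=\phi$ yields $\hat\kappa^{l+1}=\kappa^{l+1}+o(1)$. By induction, the outputs are conditionally centered Gaussian with covariance $\kappa+o(1)$, so they converge to $\mathcal N(0,\kappa)$.

\emph{Gradients.} Let $J^l=\partial z^l/\partial\theta$ and $K^l=J^l(x)J^l(y)^\top$. The chain rule gives $K^1=\kappa^1_{xy}I$ and
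\[
K^{l+1}=\hat\kappa^{l+1}_{xy}I+\tfrac{\sigma_w^2}{n}\,w^{l+1}S\,(w^{l+1})^\top,\qquad S=D^l(x)K^lD^l(y).
\]
In particular $K^l=O(1)$ and $S=O(1)$. Let $e_l$ be the average over $i$ of $|K^l_{ii}-\Theta^l_{xy}|$, so that $e_1=0$. If $e_l=o(1)$, then Eq.~\eqref{eq:lln} and the boundedness of $\dot\phi$ give
\[
\tfrac1n\operatorname{tr}S=\Theta^l_{xy}\,\E[\dot\phi(Z_x)\dot\phi(Z_y)]+o(1).
\]
Each row $\xi^\top$ of $w^{l+1}$ is independent of $W^1,\dots,W^l$. Given these, $\xi^\top S\xi$ has mean $\operatorname{tr}S$ and variance at most $2\|S\|_F^2\le2n\|S\|^2$. Consequently
\[
\E[e_{l+1}\mid W^1,\dots,W^l]\le\bigl|\hat\kappa^{l+1}_{xy}+\tfrac{\sigma_w^2}{n}\operatorname{tr}S-\Theta^{l+1}_{xy}\bigr|+\sigma_w^2\sqrt{2/n}\,\|S\|=o(1).
\]
By induction, $|\hat\Theta_{xy}-\Theta_{xy}|=e_{L+1}=o(1)$.
\end{proof}

\subsection{Nonsmooth Activations}\label{app:kinks}

Smoothness was used in Eq.~\eqref{eq:lln} for $h=\dot\phi$, in Eq.~\eqref{eq:third}, and in treating the flow as a classical differential equation. We now carry out these three steps under Assumption~\ref{asm:act} alone.

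\paragraph{Initialization.}
If $\kappa^l_{xx}=0$, then $z^l(x)=0$ for every $\theta$. For $l=1$ this holds because $a^0=0$. For $l>1$ we must have $\sigma_b=0$, and either $\phi\equiv0$, or $\kappa^{l-1}_{xx}=\phi(0)=0$ and induction applies. In this degenerate case $\dot\phi(z_i^l(x))$ is a constant. If instead $\kappa^l_{xx}>0$, then $Z_x$ is almost surely a continuity point of $\dot\phi$. In both cases the dominated convergence argument for Eq.~\eqref{eq:lln} remains valid.

\paragraph{Gradients.}
If $\kappa^l_{xx}=0$, the left side of Eq.~\eqref{eq:third} vanishes. Otherwise put $\eta=n^{-1/8}$, and let $\omega_n(s)$ be the oscillation of $\dot\phi$ on $(s-\eta,s+\eta)$. For all $s$ and $s'$ we have $|\dot\phi(s')-\dot\phi(s)|\le\omega_n(s)+2\|\dot\phi\|_\infty|s'-s|/\eta$. Therefore
\[
\|(D^l-D_0^l)\,v\|\le\Bigl(\sum_i\omega_n(z^l_{0,i})^2v_i^2\Bigr)^{1/2}+\frac{2\|\dot\phi\|_\infty}{\eta}\,\|z^l-z_0^l\|\,\|v\|_\infty .
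\]
The last term is $O(n^{-1/8})$. Given the hidden layers, the sum has mean at most $\|M\|^2\cdot\frac1n\sum_i\omega_n(z^l_{0,i})^2$. The average here has expectation $\E[\omega_n((\hat\kappa^l_{xx})^{1/2}\chi)^2]$, where $\chi$ is an independent standard normal variable. This tends to zero by bounded convergence, since $(\hat\kappa^l_{xx})^{1/2}\chi$ converges in probability to $(\kappa^l_{xx})^{1/2}\chi$, which is almost surely a continuity point of $\dot\phi$. Lemma~\ref{lem:grad} follows as before.

\paragraph{The flow.}
A discontinuous vector field need not have classical trajectories, so we use the usual convexification. A solution is an absolutely continuous curve whose velocity, at almost every $t$, lies in the closed convex hull of the values of the field on each neighborhood of $\theta_t$. This includes every absolutely continuous curve that satisfies Eq.~\eqref{eq:flow} almost everywhere. For a locally bounded field, solutions exist and can be continued as long as they remain bounded \citep[\S7]{filippov1988}. Since $\delta$ is continuous, a solution satisfies $\ddt\theta_t=-G_t\delta(\theta_t)$ almost everywhere while inside the ball, with $G_t$ in the closed convex hull of $\{\nabla f(\X,\theta):\|\theta-\theta_0\|\le R\}$.

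The chain rule holds at almost every time. Indeed, let $z_t$ be an absolutely continuous scalar function, and take a time at which both $z_t$ and $\phi(z_t)$ are differentiable. If $\ddt z_t=0$, then $\ddt\phi(z_t)=0$ because $\phi$ is Lipschitz. If not, $z$ passes through all values near $z_t$, and dividing the two difference quotients shows that $\phi$ is differentiable at $z_t$. Either way $\ddt\phi(z_t)=\dot\phi(z_t)\ddt z_t$. Applying this layer by layer gives $\ddt f(x,\theta_t)=-\nabla f(x,\theta_t)^\top G_t\delta(\theta_t)$.

Now define $\varepsilon$ as the supremum of $|\nabla f(x,\theta)^\top\nabla f(y,\theta')-\Theta_{xy}|$ over the same inputs and over pairs $\theta,\theta'$ in the ball. It is still $o(1)$ by Lemma~\ref{lem:grad}. By convexity, the entries of $\nabla f(x,\theta_t)^\top G_t$ and $G_t^\top G_t$ are within $\varepsilon$ of those of $\Theta_{x\X}$ and $\Theta_{\X\X}$. The inequalities \eqref{eq:three} thus hold almost everywhere, and the rest of Appendix~\ref{app:main} applies to all solutions at once. In particular, Theorem~\ref{thm:main} holds for any measurable choice of solution.

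\subsection{The Role of the Assumptions}

Two examples show that Theorem~\ref{thm:main} becomes false if either assumption is dropped.

\paragraph{Stability.}
We adapt an example of \citet{tsitsiklis1996}. Take $\phi(s)=s$, $\sigma_b=0$, $\gamma>1/2$, and one transition from $x\ne0$ to $2x$ with reward zero. Then $f(2x,\theta)=2f(x,\theta)$ and $\Delta_\X=(1-2\gamma)\Theta_{xx}<0$. At the test point $x$, the formulas of Theorem~\ref{thm:main} give $\mu=\Sigma=0$. However,
\[
\ddt f(x,\theta_t)=(2\gamma-1)\,\|\nabla f(x,\theta_t)\|^2f(x,\theta_t).
\]
So $|f(x,\theta_t)|$ never decreases, while $f(x,\theta_0)$ has a nondegenerate Gaussian limit.

\paragraph{Regularity.}
Lipschitz continuity of $\phi$ is not enough by itself. Let $F\subset[0,1]$ be closed, nowhere dense and of positive measure. Take $\phi(s)=1+\int_0^s\mathbf 1_F$, with almost everywhere derivative $\dot\phi=\mathbf 1_F$. Set $L=d=\sigma_w=1$ and $\sigma_b=\gamma=0$, train on the input $1$ with reward $1$, and test on the input $0$. A first-layer weight has zero velocity on the dense open set $\mathbb{R}\setminus F$. It cannot cross any interval of this set, so it stays constant. Only the output layer learns, and the limiting mean is $\kappa_{01}/\kappa_{11}$. The formula for $\mu$ instead gives $\kappa_{01}/(\kappa_{11}+\mathbb P(\chi\in F))$ with $\chi$ standard normal. This is strictly smaller, because $\kappa_{01}\ge1$.

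\end{document}
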